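# A Short Proof of Strong Convergence of Accelerated Contraction Algorithms for Split Variational Inclusion Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Sitthithakerngkiet, Ahmad, Ali and Berinde proposed four proximal and contraction algorithms, with alternating inertia and conjugate gradient-like terms, for split variational inclusion problems in real Hilbert spaces. Their theorems state that, for a solvable problem and under their parameter conditions, every non-terminating run converges strongly to the viscosity-selected solution. This note gives one short, self-contained proof of all four theorems. It shows that each sufficiently late step either ends in a prescribed ball around that solution or reduces the distance to it by an explicit factor. The proof needs no preliminary boundedness argument, no separation of even and odd iterates, and no auxiliary lemma on real sequences. It allows arbitrary errors of smaller order than the viscosity parameters, and these parameters need not be monotone.

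**MSC:** 47H05; 47J25; 65K15

**Keywords:** Contraction algorithms, Inertial perturbations, Split variational inclusion problem, Strong convergence, Viscosity iteration

## 1. INTRODUCTION

Let $\mathcal H_1,\mathcal H_2$ be real Hilbert spaces, let $B:\mathcal H_1\to\mathcal H_2$ be bounded and linear, and let $F_i:\mathcal H_i\to2^{\mathcal H_i}$, $i=1,2$, be maximal monotone. The split variational inclusion problem (SVIP) is to

$$\text{find } t\in\mathcal H_1 \text{ with } 0\in F_1(t) \text{ and } 0\in F_2(Bt). \tag{1.1}$$

Its solution set is written $\Omega$. The problem goes back to Moudafi [15] and Byrne et al. [4], and it contains the split feasibility problem of Censor and Elfving [5]. For a fixed $\zeta>0$, put

$$J_i=(I+\zeta F_i)^{-1},\qquad R_i=I-J_i,\qquad G=B^*R_2B,\qquad g(t)=\tfrac12\|R_2Bt\|^2. \tag{1.2}$$

The basic method of [4] is

$$t_{n+1}=J_1(t_n-\lambda Gt_n),\qquad 0<\lambda<2/\|B\|^2, \tag{1.3}$$

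which converges weakly when $\Omega\neq\emptyset$. Tan, Qin and Yao [19] obtained strong convergence, without knowledge of $\|B\|$, by combining inertia, a line search, a contraction step in the sense of He [7], and Moudafi's viscosity step [14]. Zhang and Ma [22] used an explicit step length and a conjugate gradient-like direction.

More recently, Sitthithakerngkiet, Ahmad, Ali and Berinde [18] introduced four methods of this type, using the alternating inertia of [16] and the three-term direction of [11]. Their main result, Theorem 3.6, and its companions, Theorems 3.9, 3.12 and 3.15, assert strong convergence to the point $z=P_\Omega f(z)$, where $f$ is a given contraction. The algorithms and hypotheses are recalled in Section 3.

**Remark 1.1.** Three observations on the available proofs explain the purpose of this note.

(i) The proof in [18] separates even and odd iterates and proves that both are bounded. It then derives two recursions for $\|t_{2n}-z\|^2$ and applies a lemma of He and Yang [9] on real sequences. This procedure is adapted to each algorithm in turn.

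(ii) A shorter route is to regard the acceleration terms as errors and to follow the theory of quasinonexpansive iterations, which is the closest earlier work; see Hirstoaga [10], Aoyama and Kohsaka [1], and, for perturbed viscosity iterations, [6]. The shortest arguments of this kind known to me, such as [12, Theorem 2.3] and [2, Lemma 3.3], still have several stages. They prove boundedness, derive a recursion for the squared distance, and analyse suitable subsequences. They then rely on the lemma of Saejung and Yotkaew [17], or on the lemmas of Maingé [13] and Xu [20] together.

(iii) Weak cluster points are identified in [18] through weak lower semicontinuity of $g$. This property can fail for maximal monotone operators (Remark 3.8), although the convergence theorems are true.

The proof below replaces the stages in (ii) by one claim. Let $c$ be the contraction constant of $f$ and let $\alpha_n$ be the viscosity parameters. Then, under the assumptions of Section 3, for every $\eta>0$ and all large $n$,

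$$\|t_{n+1}-z\|\le\max\Big\{\eta,\ \Big(1-\frac{1-c}{2}\,\alpha_n\Big)\|t_n-z\|\Big\}. \tag{1.4}$$

Convergence follows at once, since $\sum\alpha_n=\infty$. To prove (1.4), we pair the update with the *unit* vector in the direction of $t_{n+1}-z$. At the indices where (1.4) fails, this produces an inequality whose right side is automatically bounded. That single inequality gives boundedness along those indices, the vanishing of the residuals, and the final contradiction.

Several ingredients are not new. The one-step estimates in Lemmas 3.3 and 3.4, which the route in (ii) would also need, condense calculations in [18]. The polarization argument for $\theta_n\ge\frac12$ is familiar from projection and contraction methods [7, 8]. Examining only the indices at which descent fails is the idea behind [13, 17], and trapping the iterates in a small ball occurs in work on hybrid steepest descent [21]. Dividing a residual by $\alpha_n$ is a device that I recall from the literature on split problems. The contribution here is the direct proof of (1.4), which makes both the boundedness stage and the sequence lemmas unnecessary.

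## 2. PRELIMINARIES

Strong and weak convergence are written $\to$ and $\rightharpoonup$. Besides Banach's fixed point theorem and the weak sequential compactness of closed balls, we use only the following textbook facts [3].

- The resolvent $J_i$ is single-valued and defined on all of $\mathcal H_i$, and $\langle R_ix-R_iy,J_ix-J_iy\rangle\ge0$. Hence $T=J_i$ and $T=R_i$ are firmly nonexpansive, that is, $\|Tx-Ty\|^2\le\langle Tx-Ty,x-y\rangle$. In particular they are nonexpansive.
- The set $F_i^{-1}(0)=\{x:R_ix=0\}$ is closed and convex.
- The projection $P_C$ onto a nonempty closed convex set $C$ is nonexpansive, and $\langle x-P_Cx,p-P_Cx\rangle\le0$ for all $p\in C$.

Suppose that $\Omega\ne\emptyset$ and that $f:\mathcal H_1\to\mathcal H_1$ is a contraction. Then $\Omega$ is closed and convex, $P_\Omega f$ has a unique fixed point $z$, and

$$\langle f(z)-z,p-z\rangle\le0\qquad(p\in\Omega). \tag{2.1}$$

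Since $R_1z=0$ and $R_2Bz=0$, the first fact gives, for all $x\in\mathcal H_1$,

$$\langle R_1x,J_1x-z\rangle\ge0,\qquad \langle Gx,x-z\rangle=\langle R_2Bx,Bx-Bz\rangle\ge2g(x). \tag{2.2}$$

With $L=1+\|B\|^2$, we also have

$$\|Gx-Gy\|\le L\|x-y\|,\qquad \|Gx\|^2\le2Lg(x). \tag{2.3}$$

We need one elementary case of the demiclosedness principle.

**Lemma 2.1.** *If $v_k\rightharpoonup v$ and $R_iv_k\to0$, then $R_iv=0$.*

*Proof.* We have $\|R_iv_k-R_iv\|^2\le\langle R_iv_k-R_iv,v_k-v\rangle\to0$, because the first factor converges strongly and the second converges weakly to zero. ∎

## 3. ALGORITHMS AND THEIR STRONG CONVERGENCE RESULTS

We treat the four algorithms of [18] as instances of one scheme. In every minimum below, a quotient with denominator zero is read as $+\infty$.

**Assumption 3.1.**

(A1) $B,F_1,F_2$ are as in (1.1), and $f:\mathcal H_1\to\mathcal H_1$ is Lipschitz with constant $c\in[0,1)$.

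(A2) $\Omega\neq\emptyset$.

(A3) $\lambda_1,\zeta>0$, $\varepsilon\in(0,1)$, $\tau\in(0,1/\varepsilon)$, $\varepsilon_2\in(0,4/\tau)$ and $\sigma\in(0,2)$.

(A4) $\alpha_n\in(0,1)$, $\delta_n\ge0$, $\mu_n\ge a$ for some $a>0$, and $\alpha_n+\delta_n+\mu_n=1$. Moreover, $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$.

---

**Algorithm A** (Variants I and II)

**Initialization:** Choose $t_1\in\mathcal H_1$ and one of the two variants. For $n=1,2,\dots$, perform the following steps, in which $e_n,e_n'\in\mathcal H_1$ are perturbations.

**Step 1.** Put $x_n=t_n+e_n$ and $s_n=\tau\lambda_n$.

**Step 2.** Put $v_n=x_n-s_nGx_n$ and $h_n=J_1v_n$.

**Step 3.** Put $d_n=x_n-h_n-s_n(Gx_n-Gh_n)$. Stop if $d_n=0$. Otherwise put

$$\theta_n=\frac{\langle x_n-h_n,d_n\rangle+2s_ng(h_n)}{\|d_n\|^2},\qquad q_n=x_n-\sigma\theta_nd_n. \tag{3.1}$$

**Step 4.** With $y_n=x_n$ in Variant I and $y_n=h_n$ in Variant II, put

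$$t_{n+1}=\alpha_nf(y_n)+\delta_ny_n+\mu_nq_n+e_n', \tag{3.2}$$

$$\lambda_{n+1}=\begin{cases}\min\Big\{\lambda_n,\ \dfrac{\varepsilon\|x_n-h_n\|}{\|Gx_n-Gh_n\|}\Big\}&\text{in Variant I},\\[3mm] \min\Big\{\lambda_n,\ \dfrac{\varepsilon\|x_n-h_n\|}{\|Gx_n-Gh_n\|},\ \dfrac{\varepsilon_2\,g(x_n)}{\|Gx_n\|^2}\Big\}&\text{in Variant II}.\end{cases} \tag{3.3}$$

---

The perturbations may depend on the iterates in any way, subject to the following condition.

**Assumption 3.2.** $(\|e_n\|+\|e_n'\|)/\alpha_n\to0$.

As in [18], convergence statements concern runs that do not stop. Stopping is treated in Remark 3.7. We begin with the step lengths.

**Lemma 3.3.** *Under Assumption 3.1, in any infinite run of Algorithm A, the sequence $\{s_n\}$ is nonincreasing with a positive limit. There is $\rho\in(0,1)$ such that, for all large $n$,*

$$s_n\|Gx_n-Gh_n\|\le\rho\|x_n-h_n\|\quad\text{and, in Variant II,}\quad s_n\|Gx_n\|^2\le4g(x_n). \tag{3.4}$$

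*Proof.* By (2.3) and (3.3), $\{\lambda_n\}$ is nonincreasing and bounded below by $\min\{\lambda_1,\varepsilon/L,\varepsilon_2/(2L)\}>0$. Hence $s_n/\lambda_{n+1}\to\tau$. Since $\tau\varepsilon<1$ and $\tau\varepsilon_2<4$, (3.4) follows from (3.3) with any $\rho\in(\tau\varepsilon,1)$. ∎

The next lemma describes a single step.

**Lemma 3.4.** *In the setting of Lemma 3.3, there is $K>0$ such that, for all large $n$,*

(i) $\|y_n-z\|\le\|x_n-z\|$;

(ii) $\|d_n\|^2+\|x_n-h_n\|^2+g(h_n)\le K\|x_n-q_n\|^2$;

(iii) $\|q_n-z\|^2\le\|x_n-z\|^2-\frac{2-\sigma}{\sigma}\|x_n-q_n\|^2$.

*Proof.* (i) Only Variant II needs an argument. By $J_1z=z$, (2.2) and (3.4),

$$\|h_n-z\|^2\le\|v_n-z\|^2\le\|x_n-z\|^2-4s_ng(x_n)+s_n^2\|Gx_n\|^2\le\|x_n-z\|^2.$$

(ii) By (3.4), $\|d_n-(x_n-h_n)\|^2\le\rho^2\|x_n-h_n\|^2$. Expanding the square and using (3.1), we get

$$\|d_n\|^2+(1-\rho^2)\|x_n-h_n\|^2+4s_ng(h_n)\le2\theta_n\|d_n\|^2.$$

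In particular $2\theta_n\ge1$. The right side is therefore at most $4\theta_n^2\|d_n\|^2=4\sigma^{-2}\|x_n-q_n\|^2$. Since $\inf_n s_n>0$, (ii) follows.

(iii) Steps 2 and 3, followed by (2.2), give

$$d_n=R_1v_n+s_nGh_n,\qquad \langle d_n,h_n-z\rangle\ge2s_ng(h_n). \tag{3.5}$$

Adding $\langle d_n,x_n-h_n\rangle$ to the inequality yields $\langle d_n,x_n-z\rangle\ge\theta_n\|d_n\|^2$. As $\theta_n>0$,

$$\|q_n-z\|^2\le\|x_n-z\|^2-2\sigma\theta_n^2\|d_n\|^2+\sigma^2\theta_n^2\|d_n\|^2,$$

which is (iii). ∎

We can now prove convergence.

**Theorem 3.5.** *Under Assumptions 3.1 and 3.2, every infinite sequence $\{t_n\}$ generated by either variant of Algorithm A converges strongly to $z=P_\Omega f(z)$.*

*Proof.* Put $r_n=\|t_n-z\|$ and $b=(1-c)/2$, and fix $\eta>0$. It suffices to find $N$ such that

$$r_{n+1}\le\max\{\eta,\ (1-b\alpha_n)r_n\}\qquad(n\ge N). \tag{3.6}$$

Indeed, induction then gives $r_{n+1}\le\max\{\eta,\ r_N\prod_{k=N}^n(1-b\alpha_k)\}$. The product tends to zero because $\sum\alpha_k=\infty$, and $\eta$ is arbitrary.

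Suppose that the inequality in (3.6) fails on an infinite set $S$ of indices. We may assume that Lemma 3.4 applies at each of them. **From now on $n\in S$, and all limits and bounds are taken along $S$.** Put

$$\nu_n=\frac{t_{n+1}-z}{r_{n+1}},\qquad \Delta_n=\|x_n-z\|-\|q_n-z\|.$$

Then $\nu_n$ is a unit vector, and $\Delta_n\ge0$ by Lemma 3.4(iii). By (3.2),

$$t_{n+1}-z=\alpha_n\big(f(y_n)-f(z)\big)+\delta_n(y_n-z)+\mu_n(q_n-z)+\alpha_n\big(f(z)-z\big)+e_n'.$$

Taking the inner product with $\nu_n$ and using Lemma 3.4(i), we obtain

$$\begin{aligned}r_{n+1}&\le(c\alpha_n+\delta_n+\mu_n)\|x_n-z\|-\mu_n\Delta_n+\alpha_n\langle f(z)-z,\nu_n\rangle+\|e_n'\|\\ &\le(1-2b\alpha_n)r_n-a\Delta_n+\alpha_n\langle f(z)-z,\nu_n\rangle+\|e_n\|+\|e_n'\|.\end{aligned}$$

On $S$ we have $r_{n+1}>(1-b\alpha_n)r_n$. Comparing the two bounds, dividing by $\alpha_n$ and using Assumption 3.2 gives

$$b\,r_n+a\,\frac{\Delta_n}{\alpha_n}\le\langle f(z)-z,\nu_n\rangle+o(1). \tag{3.7}$$

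The right side of (3.7) is bounded, and both terms on the left are nonnegative. Hence $\Delta_n\to0$ and $r_n$ is bounded, so $x_n$, $y_n$ and $f(y_n)$ are bounded too. By Lemma 3.4(iii),

$$\tfrac{2-\sigma}{\sigma}\|x_n-q_n\|^2\le2\|x_n-z\|\,\Delta_n\to0.$$

Lemma 3.4(ii) and (3.5) now give

$$x_n-h_n\to0,\qquad R_2Bh_n\to0,\qquad v_n-h_n=R_1v_n=d_n-s_nB^*R_2Bh_n\to0.$$

Consequently,

$$t_{n+1}-x_n=\alpha_n\big(f(y_n)-x_n\big)+\delta_n(y_n-x_n)+\mu_n(q_n-x_n)+e_n'\to0.$$

Pass to an infinite subset of $S$ along which $x_n\rightharpoonup p$. Then $v_n\rightharpoonup p$ and $Bh_n\rightharpoonup Bp$, so $p\in\Omega$ by Lemma 2.1. Also $t_{n+1}\rightharpoonup p$, and (2.1) gives

$$\langle f(z)-z,t_{n+1}-z\rangle\to\langle f(z)-z,p-z\rangle\le0.$$

Since $r_{n+1}>\eta$, it follows that $\limsup\langle f(z)-z,\nu_n\rangle\le0$. Thus (3.7) forces $r_n\to0$, and

$$\eta<r_{n+1}\le\|t_{n+1}-x_n\|+\|e_n\|+r_n\to0.$$

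This contradiction proves (3.6). ∎

It remains to identify Algorithms 3–6 of [18] with Algorithm A. In that paper, $G$ is written $\nabla g$ and $d_n$ is written $f_n$. Its standing hypotheses are Assumption 3.1 with two further requirements: $\{\alpha_n\}$ is nonincreasing, and $\delta_n,\mu_n\in[a,1-a]$ for some $a\in(0,\frac12)$.

All four algorithms start from $t_0,t_1\in\mathcal H_1$, $\gamma_0=-Gt_0$ and an arbitrary sequence $\{w_n\}\subset\mathcal H_1$. They set $u_n=t_n$ for even $n$ and $u_n=t_n+\beta_n(t_n-t_{n-1})$ for odd $n$. Their parameters are

$$\beta_n=\min\Big\{\frac{\varsigma_n}{\|t_n-t_{n-1}\|},\eta_1\Big\},\quad \xi_n^{(1)}=\frac{\zeta_n^{(1)}}{\max\{\|\gamma_{n-1}\|,\eta_2\}},\quad \xi_n^{(2)}=\frac{\zeta_n^{(2)}}{\max\{\|w_n\|,\eta_3\}}, \tag{3.8}$$

where $\eta_1,\eta_2,\eta_3>0$, and the nonnegative numbers $\varsigma_n,\zeta_n^{(1)},\zeta_n^{(2)}$ are $o(\alpha_n)$. Algorithms 3 and 4 use

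$$\gamma_n=-\lambda_nGh_n+\xi_n^{(1)}\gamma_{n-1}-\xi_n^{(2)}w_n,\qquad \varpi_n=J_1(u_n+\gamma_n)-J_1(u_n-\lambda_nGh_n).$$

Algorithms 5 and 6 use $\gamma_n=-s_nGx_n+\xi_n^{(1)}\gamma_{n-1}-\xi_n^{(2)}w_n$, and there $\xi_n^{(2)}$ may be any real number. With this notation, the four methods are the following instances of Algorithm A.

| Method in [18] | Variant | $x_n$ | $e_n'$ |
|---|---|---|---|
| Algorithm 3 | I | $u_n$ | $\mu_n\varpi_n$ |
| Algorithm 4 | II | $u_n$ | $\mu_n\varpi_n$ |
| Algorithm 5 | I | $u_n+\xi_n^{(1)}\gamma_{n-1}$ | $0$ |
| Algorithm 6 | II | $u_n+\xi_n^{(1)}\gamma_{n-1}$ | $0$ |

Their additional stopping test $h_n=x_n$ changes nothing, since it implies $d_n=0$.

**Corollary 3.6** (Theorems 3.6, 3.9, 3.12 and 3.15 of [18]). *Let Assumption 3.1 hold, and let the inertial and conjugate gradient-like parameters be chosen as just described. Then every infinite sequence generated by any of Algorithms 3–6 of [18] converges strongly to $z=P_\Omega f(z)$.*

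*Proof.* By (3.8), $\|e_n\|=\|x_n-t_n\|\le\varsigma_n+\zeta_n^{(1)}$ in all four cases. In Algorithms 3 and 4, nonexpansiveness of $J_1$ gives

$$\|e_n'\|\le\|\xi_n^{(1)}\gamma_{n-1}-\xi_n^{(2)}w_n\|\le\zeta_n^{(1)}+\zeta_n^{(2)}.$$

In the other two, $e_n'=0$. So Assumption 3.2 holds and Theorem 3.5 applies. ∎

The next two remarks are not needed for the proof.

**Remark 3.7.** Relation (3.5) holds at every index. If $d_n=0$, it gives first $R_2Bh_n=0$ and then $R_1v_n=0$. Hence $h_n=v_n\in\Omega$, so a run that stops has found a solution, though not necessarily $z$.

**Remark 3.8.** The weak lower semicontinuity of $g$, stated in [18, Lemma 2.4], does not hold in general. Take $\mathcal H_1=\mathcal H_2=\ell^2$ with orthonormal basis $\{\phi_k\}_{k\ge0}$, and let $B=I$, $\zeta=1$ and $F_1=0$. Let $C$ be the closed unit ball centred at $\phi_0$, and let $F_2$ be the inverse of the normal cone operator $N_C$. Then $R_2=P_C$ and $0\in\Omega$. We have $2\phi_0+\phi_k\rightharpoonup2\phi_0$, but for $k\ge1$,

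$$g(2\phi_0+\phi_k)=\frac12\Big\|\phi_0+\frac{\phi_0+\phi_k}{\sqrt2}\Big\|^2=1+\frac1{\sqrt2}<2=g(2\phi_0).$$

Lemma 2.1 supplies what is needed instead. Also, the operator $G=B^*R_2B$ used in the algorithms need not be the gradient of $g$. For $B=F_2=I$ and $\zeta=1$, we have $G=I/2$, whereas the gradient is $I/4$. This is the reason for the change of notation.

## 4. APPLICATIONS

The two applications in [18] follow by specializing the operators. In both, $B$ is bounded and linear and $f$ is a contraction.

### 4.1. SPLIT FEASIBILITY PROBLEMS

Let $C\subset\mathcal H_1$ and $Q\subset\mathcal H_2$ be closed and convex, and put $\Omega_{SFP}=\{t\in C:Bt\in Q\}$.

**Corollary 4.1.** *Suppose that $\Omega_{SFP}\ne\emptyset$ and that (A3), (A4) and Assumption 3.2 hold. Then every infinite sequence generated by Algorithm A with $J_1=P_C$ and $J_2=P_Q$ converges strongly to $z=P_{\Omega_{SFP}}f(z)$.*

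*Proof.* The operators $N_C$ and $N_Q$ are maximal monotone, with zero sets $C$ and $Q$ and resolvents $P_C$ and $P_Q$ [3]. Apply Theorem 3.5. ∎

### 4.2. SPLIT MINIMIZATION PROBLEMS

Let $\varphi_i:\mathcal H_i\to(-\infty,+\infty]$, $i=1,2$, be proper, convex and lower semicontinuous. Put $\Omega_{SMP}=\{t\in\operatorname{argmin}\varphi_1:Bt\in\operatorname{argmin}\varphi_2\}$.

**Corollary 4.2.** *Suppose that $\Omega_{SMP}\ne\emptyset$ and that (A3), (A4) and Assumption 3.2 hold. Then every infinite sequence generated by Algorithm A with $J_i=\operatorname{prox}_{\zeta\varphi_i}$ converges strongly to $z=P_{\Omega_{SMP}}f(z)$.*

*Proof.* The subdifferential $\partial\varphi_i$ is maximal monotone, with zero set $\operatorname{argmin}\varphi_i$ and resolvent $\operatorname{prox}_{\zeta\varphi_i}$ [3]. Apply Theorem 3.5. ∎

## 5. CONCLUSION

The four convergence theorems of [18] follow from elementary one-step estimates and the single inequality (3.7). The proof does not use the monotonicity of $\{\alpha_n\}$ or a positive lower bound on $\{\delta_n\}$. The inertial and conjugate gradient-like terms enter only through their size $o(\alpha_n)$, so the argument makes no claim about their effect on speed. For numerical experiments, see [18].
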